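# Universal Approximation with Few Free Parameters: Limits of AIC and the RMSEA in Structural Equation Modeling

Claude

*Autonomous unpublished manuscript*

AIC, BIC, and the RMSEA measure the complexity of a structural equation model by counting its free parameters. This study shows how far that count can mislead when the number $P$ of observed variables is large. Models may contain any number of latent variables and fixed coefficients, but no equality constraints. For each $b>0$, we prove that a single model reproduces, to relative error $P^{-b}$, every covariance matrix that is well conditioned apart from a few factors. Asymptotically, it needs only a fraction $2b/(2b+1)$ of the parameters of the saturated model, and this fraction is optimal within a factor of four. Consequently, for normal samples of size $2P\le N\le P^a$ with $a<2$, one model fixed in advance has zero RMSEA and is preferred by AIC to any given model with $o(P^2/\log P)$ parameters, even a correct one. This holds with probability tending to one in every such population, whereas BIC prefers the correct model. A recursive model does the same when $a$ is close enough to one. We also construct nested models for which the penalty $\lambda\log N$, $\lambda<1$, overfits whenever $P\le N\le P^a$ and $a<1/\lambda$.

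Key words: structural equation modeling, model selection, Akaike information criterion, root-mean-square error of approximation, degrees of freedom, fitting propensity.

## 1. Introduction

A good fit supports a theory only if the theory could have failed to fit (Roberts & Pashler, 2000). In structural equation modeling (SEM), the opportunity to fail is measured by the degrees of freedom (Mulaik, 2001). AIC (Akaike, 1974), BIC (Schwarz, 1978), and the RMSEA (Steiger & Lind, 1980) all rest on this convention.

Huang (2017) derived the limits of these three criteria for fixed, regular candidate models as the sample size grows. He noted that complexity was represented only by the number of parameters, and he named finite-sample behavior as the main limitation of the analysis. Related consistency results include those of Sin and White (1996), Nguyen and Hirose (2026) for singular factor models, and Bai, Choi, and Fujikoshi (2018) for high-dimensional principal components. Each fixes the candidate models or restricts their form. A more basic question is therefore left open: do many degrees of freedom guarantee that a model cannot fit everything?

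There are known reasons for caution. Simulations show that models with equally many parameters can differ in fitting propensity (Preacher, 2006; Bonifay & Cai, 2017; see also Ellis & Neff, 2026). Likelihood ratio statistics can also exceed their nominal distributions at singular points (Hayashi, Bentler, & Yuan, 2007; Drton, 2009). These findings concern particular models and do not say how large the failure can be.

The first goal of this study is to determine how few parameters a model needs in order to approximate every well-conditioned covariance matrix. Any positive fraction of the saturated count turns out to suffice for an error that vanishes polynomially in the number of variables. The second goal is to derive the consequences for AIC, the RMSEA, and BIC. The third goal is to bound from below the penalty needed to prevent overfitting in nested selection.

The closest earlier results come from other fields. One parameter can fit any data if it enters through a rapidly oscillating function (Piantadosi, 2018). Here each parameter labels a single arrow of a linear system, so that device is unavailable. Nonlinear neural networks with $q$ weights can have capacity of order $q\log q$ (Maass, 1994). Lupanov (1956) represented binary $P\times P$ matrices with $O(P^2/\log P)$ wires, but his wiring depends on the matrix, whereas our diagram is fixed in advance. Taguchi (2024) gave numerical evidence that fixed optical circuits with subquadratically many tunable elements can approximate matrices. Upper bounds on the size of algebraic models are well developed (Warren, 1968; Goldberg & Jerrum, 1995; Zhang & Kileel, 2023), and our converse uses that method. The new part of this study is the construction of linear structural models that attain such bounds up to a constant factor.

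## 2. Notations and Settings

Let $Y_1,\dots,Y_N$ be a random sample of $P$-dimensional vectors with mean zero and covariance $\Sigma^0$. Put $S=N^{-1}\sum_nY_nY_n^T$ and $P^*=P(P+1)/2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\preceq$ for the positive semidefinite order. Eigenvalues $\lambda_j$ are in decreasing order. All limits are taken as $P\to\infty$.

**Definition 1.** A *model* $\alpha$ is a system $V=BV+\zeta$ with $\operatorname{Cov}(\zeta)=\Omega$, where $V$ consists of the $P$ observed variables and finitely many latent variables. The diagonal of $B$ is zero. Every other entry of $B$, and every non-duplicated entry of $\Omega$, is either a fixed real number or a free parameter of its own. The implied covariance $\Sigma_\alpha(\theta)$ is the observed block of $(I-B)^{-1}\Omega(I-B)^{-T}$. A value $\theta$ is admissible if $I-B$ is invertible, $\Omega\succeq0$, and $\Sigma_\alpha(\theta)$ is positive definite. The number of free parameters is $|\alpha|$, and $df(\alpha)=P^*-|\alpha|$. The model is *recursive* if its diagram has no directed cycle.

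This is the usual RAM specification (McArdle & McDonald, 1984). It permits phantom variables, which are latent variables without disturbances (Rindskopf, 1984). Equality constraints are excluded because they would make our question trivial. Chains of equal coefficients produce all powers of one parameter, and a polynomial curve can pass through any finite set.

**Definition 2.** Let
$$\mathcal D(\Sigma,S)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-P,\qquad T(\alpha)=N\inf_\theta\mathcal D(\Sigma_\alpha(\theta),S).$$
The selection criteria are
$$IC_{k_N}(\alpha)=\frac{T(\alpha)}N+k_N|\alpha|,\qquad RMSEA_N(\alpha)=\sqrt{\max\left\{\frac{T(\alpha)-df(\alpha)}{N\,df(\alpha)},0\right\}}.$$
AIC has $k_N=2/N$, and BIC has $k_N=(\log N)/N$.

**Definition 3.** For $\kappa\ge1$ and $f=\lfloor P/(\log P)^2\rfloor$, let $\mathcal S_P(\kappa)$ be the set of positive definite $\Sigma$ with $\lambda_{f+1}(\Sigma)\le\kappa\lambda_P(\Sigma)$. A model $\upsilon$ is *$\varepsilon$-universal* on $\mathcal S_P(\kappa)$ if for every $\Sigma\in\mathcal S_P(\kappa)$ some admissible $\theta$ satisfies
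$$(1-\varepsilon)\Sigma\preceq\Sigma_\upsilon(\theta)\preceq(1+\varepsilon)\Sigma.\tag{1}$$

The class $\mathcal S_P(\kappa)$ contains every matrix $\Lambda\Lambda^T+\Psi$ with at most $f$ factors, of any strength, and a residual covariance $\Psi$ of condition number at most $\kappa$. The matrix $\Psi$ need not be diagonal, so the class has full dimension $P^*$. Inequality (1) says that the variance of every linear combination of the variables is reproduced to relative error $\varepsilon$.

The following conditions are used only in Theorem 2. The constants $\kappa\ge1$ and $a>1$ are fixed, while everything else may vary with $P$.

**Condition A.** The sample is normal, and $\Sigma^0\in\mathcal S_P(\kappa)$.

**Condition B.** $2P\le N\le P^a$.

**Condition C.** The rival models form a nonrandom finite set $\mathcal A$ with
$$H(\mathcal A):=\log|\mathcal A|+\Big(1+\max_{\alpha\in\mathcal A}|\alpha|\Big)\log P=o(P^2).$$

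Condition A is the setting for which the criteria were designed. Condition C allows all factor models with at most $f$ factors. The set $\mathcal A$ may be chosen with knowledge of $\Sigma^0$, and it may even contain the parameter-free model $\{\Sigma^0\}$.

## 3. Main Results

Three theorems are stated in this section. Their proofs are in the Appendix.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Fix $b>0$, $\kappa\ge1$, and $\delta>0$. For all sufficiently large $P$:*

1. *Some model $\upsilon$ is $P^{-b}$-universal on $\mathcal S_P(\kappa)$ and has*
$$|\upsilon|\le\Big(\frac{2b}{2b+1}+\delta\Big)P^*.$$
2. *Some recursive model $\upsilon$ is $P^{-b}$-universal on $\mathcal S_P(\kappa)$ and has $|\upsilon|\le C_0bP^*$.*
3. *If $\kappa\ge2$, every model $\upsilon$ that is $P^{-b}$-universal on $\mathcal S_P(\kappa)$ has*
$$|\upsilon|\ge\Big(\frac b{b+2}-\delta\Big)P^*.$$

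Theorem 1 involves no distributional assumption. With $b$ small, Part (2) gives a recursive model that keeps 99% of the possible degrees of freedom and yet approximates all of $\mathcal S_P(\kappa)$ with vanishing error. Part (1) shows that a positive fraction of the degrees of freedom can be kept at every polynomial precision. By Part (3), the limiting fraction of parameters and the limiting fraction of degrees of freedom in Part (1) are both optimal within a factor of four, for every $b$.

**Theorem 2.** *Assume Conditions A–C and fix $b>(a-1)/2$. For each large $P$, let $\upsilon$ be $P^{-b}$-universal on $\mathcal S_P(36\kappa)$, and suppose that $\tau=\limsup|\upsilon|/P^*<1$. Then the following statements hold with probability tending to one.*

1. *$T(\upsilon)\le2P^{a+1-2b}=o(df(\upsilon))$, and hence $RMSEA_N(\upsilon)=0$.*
2. *If $\tau<1/2$, then $\upsilon$ is the unique minimizer of AIC on $\mathcal A\cup\{\upsilon\}$.*
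3. *If $H(\mathcal A)=o(P^4/N^2)$, then $\upsilon$ is the unique minimizer of the RMSEA on $\mathcal A\cup\{\upsilon\}$.*
4. *If some model in $\mathcal A$ reproduces $\Sigma^0$ exactly, then BIC does not select $\upsilon$.*

*Such models $\upsilon$, depending only on $(P,a,\kappa)$, exist for every $a>1$ and a suitable $b$. One can have $\tau<1/2$ whenever $a<2$. One can have $\tau<1/2$ with $\upsilon$ recursive whenever $a<1+1/C_0$.*

The model $\upsilon$ is specified before the population is known. Part (2) says that AIC nevertheless ranks it above every parsimonious rival, correct or not, whatever the population in $\mathcal S_P(\kappa)$. By Part (1), the nominal $p$-value of its test of exact fit tends to one.

This differs from the familiar inconsistency of AIC (Huang, 2017, Theorem 1), in which an equally well-fitting but larger model wins with positive probability. Here a single model wins in all the populations, with probability tending to one.

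**Remark 1.** We do not claim that $\upsilon$ is identified. Replacing $|\upsilon|$ by the dimension of its set of covariance matrices could only lower its AIC and raise its degrees of freedom, so Parts (1)–(3) would remain true. Part (3) uses the upward bias of the likelihood ratio statistic when $N$ is small relative to $P^2$ (see He, Wang, & Xu, 2021).

**Theorem 3.** *Let the sample be normal with $\Sigma^0=I$, and let $\alpha_0$ be the independence model with free variances. Fix $\delta>0$. For each statement below there are models $\alpha_1$, not depending on $N$, in which $\alpha_0$ is nested and for which the statement holds with probability tending to one, uniformly in $N\ge P$. Here $\Delta=|\alpha_1|-|\alpha_0|>0$, and $c>0$ is an absolute constant.*

1. *$T(\alpha_0)-T(\alpha_1)\ge(1-\delta)\Delta\log P$.*
2. *$T(\alpha_0)-T(\alpha_1)\ge c\Delta\log P$, and $\alpha_1$ is recursive.*
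3. *$T(\alpha_0)-T(\alpha_1)\ge c\Delta\log\log P$, and $\alpha_1$ is recursive with no fixed nonzero path coefficient.*

The nominal mean of this chi-square difference is $\Delta$. By Part (1), a criterion with $Nk_N<(1-\delta)\log P$ selects the unnecessary model with probability tending to one. For AIC this happens at every sample size. For $k_N=\lambda(\log N)/N$ with $\lambda<1$, it happens throughout $P\le N\le P^a$ if $a<1/\lambda$ and $\delta$ is small enough. Fixed-model asymptotics treat all $\lambda>0$ alike (Huang, 2017, Theorem 2). Theorem 3 shows that protection against overfitting for all models and all $N\ge P$ requires at least the value $\lambda=1$ used by BIC.

## 4. Numerical Illustrations

Table 1 evaluates the limiting bounds for $N=P^a$ as $b$ decreases to $(a-1)/2$. The entries come from the theorems and are not simulation results.

**Table 1.** Limiting bounds, as fractions of $P^*$.

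| $a$ | 1.10 | 1.25 | 1.50 | 2.00 | 3.00 |
|---|---|---|---|---|---|
| Parameters sufficient for universality, $(a-1)/a$ | .091 | .200 | .333 | .500 | .667 |
| Parameters necessary, $(a-1)/(a+3)$ | .024 | .059 | .111 | .200 | .333 |
| $N\cdot$AIC of the universal model, at most | .182 | .400 | .667 | 1.000 | 1.333 |
| $N\cdot$AIC of every rival, at least | 1 | 1 | 1 | 1 | 1 |

For example, suppose that $N=P^{1.25}$ and that a confirmatory factor model with $O(P)$ parameters is exactly correct. The universal model has about 80% of the possible degrees of freedom, and its AIC is at most about 40% of that of the correct model. It also has a strictly smaller RMSEA, because $P\log P=o(P^4/N^2)$. Of the three criteria, only BIC chooses the correct model.

The fraction $(a-1)/a$ has an informal interpretation. A typical off-diagonal entry of a well-conditioned matrix has size $P^{-1/2}$, so recording it to sampling precision takes $\frac12\log(N/P)$ units of information. In our construction each path coefficient stores about $\frac12\log N$ units. The ratio of these amounts is $(a-1)/a$, and the second amount is what BIC charges.

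## 5. Discussion

Degrees of freedom count the restrictions that a model imposes exactly. This study shows that they give no general guarantee that the restrictions can be detected, even when they far outnumber the free parameters. The use of AIC or the RMSEA as evidence for a theory therefore requires an assumption about the form of the model, in addition to assumptions about the data. Direct assessment of fitting propensity (Preacher, 2006) cannot in general be replaced by counting.

The results have several limitations. They describe the worst case for large $P$, and they do not say that commonly used models behave in this way. The universal models are obtained by a probabilistic argument, and they contain many phantom variables and fixed coefficients. The nonrecursive ones are solvable but need not be dynamically stable. All criteria are evaluated at the global minimum of the discrepancy, which a local optimizer may not find.

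Three questions remain. The first is the exact constant between Parts (1) and (3) of Theorem 1. The second is whether universality with few parameters is possible without fixed nonzero coefficients. The third is whether the BIC penalty is also sufficient for all models and all $N\ge P$. We have proved only that it cannot be reduced by a constant factor and that it resists universal models.

## Appendix

Below, $C$ and $c$ are positive constants that do not depend on the dimensions. A *Gaussian matrix* has independent standard normal entries. Let $\mathcal V(n,m)$ be the set of $n\times m$ matrices with orthonormal rows, and let $\mu$ be its invariant probability measure. We use three standard facts (Davidson & Szarek, 2001; Vershynin, 2018).

* **(F1)** The singular values of a Gaussian $u\times v$ matrix, $u\ge v$, lie within $\sqrt v+t$ of $\sqrt u$, except with probability $2e^{-t^2/2}$. An $L$-Lipschitz function of a Gaussian matrix lies within $t$ of its mean, except with probability $2e^{-t^2/(2L^2)}$.
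* **(F2)** If $g_1,\dots,g_M$ are centered and jointly normal with $\mathbb E(g_i-g_j)^2\ge2v^2$ for $i\ne j$, then $\mathbb E\max_ig_i\ge(1-o(1))v\sqrt{2\log M}$ as $M\to\infty$. This follows from the Sudakov–Fernique inequality.
* **(F3)** For $\varepsilon\le1$, $\mathcal V(n,m)$ has an $\varepsilon$-net in operator norm with at most $(3/\varepsilon)^{nm}$ elements. Hence every closed $\varepsilon$-ball in it has measure at least $(\varepsilon/3)^{nm}$.

**Networks.** A *network* is a path diagram with input and output nodes and no disturbances. Its *value* is the matrix of total effects of the inputs on the outputs. Its *range* is the set of its values, and its *cost* is the number of free coefficients. Constant matrices cost nothing, and a free $u\times v$ matrix costs $uv$. Series and parallel connections give products, sums, and block arrangements, and the costs add. Reversing the arrows gives the transpose. These operations preserve recursiveness. A network with value $F$ becomes a model with covariance $FF^T$ when its inputs are uncorrelated latent variables of unit variance.

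If $M(\theta)=M_0+\sum_{i\le q}\theta_iu_iv_i^T$ is square, then $M(\theta)^{-1}$ is the value of a network of cost $q$ wherever the inverse exists. With input $\xi$ and output $y$, take
$$y=(I-M_0)y-\sum_iu_iw_i+\xi,\qquad w_i=\theta_iz_i,\qquad z_i=v_i^Ty,$$
and route any self-loop through an extra node.

**The kernel network.** Let $A,A'$ be independent Gaussian $q\times(q+k)$ matrices. For $x\in[0,2\pi)^q$, put
$$G(x)=\operatorname{diag}(\cos x)A+\operatorname{diag}(\sin x)A'.$$
Each $G(x)$ is Gaussian. Let the $k$ columns of $Q(x)$ be a measurably chosen orthonormal basis of $\ker G(x)$.

Set $\theta_i=\tan x_i$, and append the rows $[0,I_k]$ below $A+\operatorname{diag}(\theta)A'$ to obtain a square matrix $M(\theta)$ of the form above. For almost all $(A,A',x)$ it is invertible, and the last $k$ columns of its inverse span $\ker G(x)$. We discard the exceptional null set. Once $A$, $A'$, and a further matrix $\Gamma$ are fixed, all matrices
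$$LQ(x)^T\Gamma,\qquad L\in\mathbb R^{n\times k},\tag{2}$$
lie in the range of one network of cost $q+nk$. That range is closed under left multiplication.

Given $\eta\in(0,1/3)$, put $h=\lceil\eta q\rceil$, and let $s=s(x,x')$ be the $h$th largest of the numbers $|\sin(x_i'-x_i)|$. If $x,x'$ are independent and uniform, each of these numbers is at most $t$ with probability at most $t$. The event $s\le t$ requires this of at least $(1-\eta)q$ coordinates, so
$$\mathbb P(s\le t)\le2^qt^{(1-\eta)q},\qquad0<t\le1.\tag{3}$$

Five lemmas are needed. The first shows that a small change in $x$ moves the whole kernel.

**Lemma 1.** *Fix $x,x'$ with all $\sin(x_i'-x_i)\ne0$, and let $\phi_1,\dots,\phi_k$ be the principal angles between $\ker G(x)$ and $\ker G(x')$. Suppose that $3k\le h$ and $0<\rho\le h/2$. With $w=2\rho/(hs^2)$,*
$$\mathbb E\prod_{j=1}^k(\sin\phi_j)^{-\rho}\le\max(1,w)^{k\rho/2}\exp\{2k^2\min(1,w)\}.$$

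*Proof of Lemma 1.* Write $G=G(x)$, $G'=G(x')$, and $D=\operatorname{diag}(\sin(x'-x))$. Then
$$G'=\operatorname{diag}(\cos(x'-x))G+DH,$$
where $H=-\operatorname{diag}(\sin x)A+\operatorname{diag}(\cos x)A'$ is Gaussian and independent of $G$. Complete a basis $Q$ of $\ker G$ to an orthogonal matrix $[Q,R]$ that depends only on $G$.

The square matrix $M=G'R$ is almost surely invertible and is a function of $(G,HR)$. It is therefore independent of the Gaussian matrix $HQ$. Since $G'Q=DHQ$, the columns of $Q-RZ$ span $\ker G'$, where $Z=M^{-1}DHQ$. The singular values of $Z$ are thus $\tan\phi_j$, and
$$\prod_j(\sin\phi_j)^{-2}=\det\{I+(Z^TZ)^{-1}\}.$$

The law of $Z$ is unchanged if $HQ$ is replaced by a Gaussian matrix $\tilde H$ independent of $(A,A')$. Make this replacement and put $E=D\tilde H$. Because $MM^T\preceq G'G'^T$,
$$(Z^TZ)^{-1}\preceq\{E^T(G'G'^T)^{-1}E\}^{-1}.$$
Now $G'G'^T$ is Wishart $W_q(q+k,I)$ and independent of $E$. Given $E$, the right-hand side is therefore $W_k(2k,(E^TE)^{-1})$ (Muirhead, 1982, Theorem 3.2.11). Write it as $(E^TE)^{-1/2}W(E^TE)^{-1/2}$, with $W\sim W_k(2k,I)$ independent of $E$.

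Keeping the $h$ rows with the largest $|D_{ii}|$ gives $E^TE\succeq s^2W_0$ with $W_0\sim W_k(h,I)$. The determinant above is consequently at most $\prod_j(1+s^{-2}y_j)$, where the $y_j$ are the eigenvalues of $W_0^{-1}W$.

Put $\ell=s^{-2}/\max(1,w)=\min\{s^{-2},h/(2\rho)\}\ge1$. Then
$$1+s^{-2}y\le\max(1,w)(1+y)^\ell\qquad(y\ge0).$$
The required expectation is thus at most $\max(1,w)^{k\rho/2}\,\mathbb E\Lambda^{-t}$, where
$$\Lambda=\frac{\det W_0}{\det(W_0+W)},\qquad t=\frac{\rho\ell}2=\frac h4\min(1,w).$$
Wilks's statistic $\Lambda$ is a product of independent $\operatorname{Beta}(a_j,k)$ variables, $j=1,\dots,k$, with $a_j=(h-j+1)/2\ge h/3$ (Muirhead, 1982, Section 10.5). Since $3t/h\le3/4$,
$$\mathbb E\Lambda^{-t}=\prod_{j=1}^k\prod_{i=0}^{k-1}\frac{a_j+i}{a_j+i-t}\le(1-3t/h)^{-k^2}\le e^{6tk^2/h}\le e^{2k^2\min(1,w)}.\qquad\square$$

The next proof combines Lemma 1 with three classical devices: random coding (Shannon, 1959), blowing up a set in Hamming distance (Ahlswede, Gács, & Körner, 1976), and covering by random translates (as in Lautemann, 1983).

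**Lemma 2.** *Fix $b>0$ and $\beta>2b/(2b+1)$. Let $m\to\infty$, $n=\lfloor m/\log m\rfloor$, and $r=m-n$. There is a network of cost at most $(\beta+o(1))nr$ whose range comes within $m^{-b+o(1)}$, in operator norm, of every $n\times r$ matrix of norm at most one.*

*Proof of Lemma 2.* Choose $\gamma$ and $\eta\in(0,1/3)$ with
$$\frac{2b}{2b+1}<\gamma<1,\qquad(1+\eta)\gamma<(1-\eta)\beta.$$
Put $k=\lceil(1+\eta)n\rceil$, $q=\lceil\beta nr\rceil$, and $\varepsilon=m^{-b}$. Let $F_0$ be the network (2), where $\Gamma=[\Gamma_1,\Gamma_2]$ is an independent Gaussian matrix with blocks of $n$ and $r$ columns. Its cost is $(\beta+o(1))nr$.

*Step 1: a fixed target is approximated with probability at least $e^{-Cn}$.* Define
$$\mathcal E_x=\big\{\|Q(x)^T\Gamma_2\|\le\varepsilon\sqrt m,\ \ \sigma_{\min}(Q(x)^T\Gamma_1)\ge\eta\sqrt n/4\big\}.$$
Let $p$ be the probability of the first condition. Rescaling the Gaussian density and using (F1) gives $p\ge\frac12(\varepsilon/3)^{kr}$. The two conditions are independent, and (F1) gives $\mathbb P(\mathcal E_x)\ge p/2$.

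Condition on $A,A'$. In principal bases of the two kernels, the matrices $Q(x)^T\Gamma_2$ and $Q(x')^T\Gamma_2$ have the form
$$X\quad\text{and}\quad\operatorname{diag}(\cos\phi)X+\operatorname{diag}(\sin\phi)\tilde X,$$
with $X,\tilde X$ independent and Gaussian. By Anderson's (1955) inequality, shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. Moreover, the density of $\operatorname{diag}(\sin\phi)\tilde X$ is at most $\prod_j(\sin\phi_j)^{-r}$ times that of $\tilde X$. Hence
$$\mathbb P(\mathcal E_x\cap\mathcal E_{x'})\le\min\Big\{p,\ p^2\,\mathbb E\prod_j(\sin\phi_j)^{-r}\Big\}.$$

Apply Lemma 1 with $\rho=r$. Then $w=(s_0/s)^2$, where $s_0^2=2r/h$ is of order $1/n$. We average $p^{-2}\mathbb P(\mathcal E_x\cap\mathcal E_{x'})$ over independent uniform $x,x'$, in three ranges.

* If $s\ge1/8$, then $w=O(1/n)$, and the contribution is at most $e^{Cn}$.
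* If $s_0\le s<1/8$, then by (3) the contribution is at most $2^{-q}e^{2k^2}\le1$, because $k^2=o(q)$.
* If $s<s_0$, we bound the minimum by a weighted geometric mean. The contribution is at most
$$e^{2k^2}p^{-(1-\gamma)}s_0^{\gamma kr}\,\mathbb Es^{-\gamma kr}.$$
The ratio $\gamma kr/\{(1-\eta)q\}$ has a limit below one, so integrating (3) gives $\mathbb Es^{-\gamma kr}=O(2^q)$. The contribution is therefore at most
$$\exp\big[kr\log m\,\{b(1-\gamma)-\gamma/2+o(1)\}\big],$$
which tends to zero by the choice of $\gamma$.

Let $\Xi$ be the uniform measure of the set of $x$ for which $\mathcal E_x$ occurs. By the Cauchy–Schwarz inequality,
$$\mathbb P(\Xi>0)\ge(\mathbb E\Xi)^2/\mathbb E\Xi^2\ge e^{-Cn}.$$
On $\mathcal E_x$, take $L$ in (2) to be the Moore–Penrose inverse of $Q(x)^T\Gamma_1$. The resulting value is at distance less than
$$\varepsilon_1:=5\varepsilon\sqrt m/(\eta\sqrt n)=m^{-b+o(1)}$$
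from $[I_n,0]$.

The law of $\Gamma$ is invariant under right multiplication by orthogonal matrices, so the same probability bound holds for every target in $\mathcal V(n,m)$. By Fubini's theorem, we can fix $A,A',\Gamma$ so that the open set $\mathcal G$ of targets at distance less than $\varepsilon_1$ from the range of $F_0$ has $\mu(\mathcal G)\ge e^{-Cn}$.

*Step 2: half of all targets are approximated.* Let $X$ be Gaussian $n\times m$. Then $U(X)=(XX^T)^{-1/2}X$ has law $\mu$. Since $n=o(m)$, (F1) shows that the open set
$$\mathcal G'=\{X:U(X)\in\mathcal G,\ \|X\|<2\sqrt m\}$$
has probability at least $\frac12e^{-Cn}$. Each of its elements is within $2\varepsilon_1\sqrt m$ of the range of $F_0$.

Let $d(X)$ be the least number of columns that must be changed to move $X$ into $\mathcal G'$. Changing one column changes $d$ by at most one, so McDiarmid's (1989) inequality gives $\mathbb P(d=0)\le\exp\{-2(\mathbb Ed)^2/m\}$. Thus $\mathbb Ed=O(\sqrt{mn})$. By Markov's inequality, there is an integer $\ell=O(\sqrt{mn})$ with $\mathbb P(d\le\ell)\ge3/4$.

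Every permutation of $m$ objects can be obtained by switching on or off the members of one fixed sequence of $O(m\log^2m)$ transpositions (Batcher, 1968). A switched transposition $I-\theta(e_i-e_j)(e_i-e_j)^T$ has cost one. Let $\Pi$ be the resulting network, let $E$ be a free $n\times\ell$ matrix, and put
$$F_1=F_0+[E,0]\Pi.$$
The added cost is $o(nr)$. The added term can correct any $\ell$ columns exactly, and setting columns of an error matrix to zero does not increase its norm. Hence every $X$ with $d(X)\le\ell$ is within $2\varepsilon_1\sqrt m$ of the range of $F_1$.

This range is also closed under left multiplication, and $\|(XX^T)^{-1/2}\|\le2/\sqrt m$ with probability tending to one. The set $\mathcal B_1$ of targets at distance more than $4\varepsilon_1$ from the range of $F_1$ therefore has measure at most $1/2$.

*Step 3: all targets are approximated.* For a Haar-distributed orthogonal $m\times m$ matrix $O$, we have $\mathbb E\mu(\mathcal B_j\cap\mathcal B_jO)=\mu(\mathcal B_j)^2$. Choose $O_j$ for which the measure does not exceed this mean. Put
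$$\mathcal B_{j+1}=\mathcal B_j\cap\mathcal B_jO_j,\qquad F_{j+1}=F_j\{I+D_j(O_j-I)\},$$
with $D_j$ a free diagonal matrix. The last factor costs $m$ and can equal either $I$ or $O_j$. Every target outside $\mathcal B_{j+1}$ is thus within $4\varepsilon_1$ of the range of $F_{j+1}$.

After $\lceil3\log_2m\rceil$ steps, at total cost $o(nr)$, the exceptional set has measure at most $2^{-m^3}$. By (F3) it contains no ball of radius $\varepsilon_1$. Every element of $\mathcal V(n,m)$ is now within $5\varepsilon_1$ of the range.

Finally, if $R$ is $n\times r$ with $\|R\|\le1$, then $[(I-RR^T)^{1/2},R]\in\mathcal V(n,m)$. Discarding the first $n$ columns completes the proof. $\square$

**Lemma 3.** *For large $P$, let $n$ be the largest power of two not exceeding $P/\log P$. There is a recursive network of cost at most $CnP/\log P$, with $C$ absolute, such that every $n\times P$ matrix $R$ has a value $X$ with $\|R-X\|_F^2\le\frac12\|R\|_F^2$. Its range is closed under scalar multiplication.*

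*Proof of Lemma 3.* Let $k_0$ be the largest power of two not exceeding $n/\log P$. Fix $k\in[k_0,n]$ and a large absolute constant $K$. Put
$$J=\lfloor P^{1/3}\rfloor,\qquad v=2\lceil13KkP/(J\log P)\rceil,\qquad d=vJ/2,\qquad M=\lceil e^{KkP}\rceil.$$

*Step 1: many nearly orthogonal values.* Let $O_1,\dots,O_J$ be independent and Haar distributed on $SO(v)$. For $x\in[0,1]^d$, let $R_t(x)$ be block diagonal with $v/2$ plane rotations through the angles $x_{t,i}$. Let $Q(x)$ now denote the first $k$ columns of $R_J(x)O_J\cdots R_1(x)O_1$. Freeing the four entries of each block gives a recursive network of cost $4d=O(kP/\log P)$.

Since $\mathbb E\,O_t^TZO_t=(\operatorname{tr}Z/v)I$ for any fixed $Z$,
$$\mathbb E\langle Q(x),Q(x')\rangle=k\prod_t\Big\{\frac2v\sum_i\cos(x_{t,i}-x'_{t,i})\Big\}\le k\exp\Big\{-\frac{2\|x-x'\|^2}{3v}\Big\}.$$
This is at most $k/40$ unless $\|x-x'\|^2\le6v$. For independent uniform $x,x'$, the volume of a Euclidean ball bounds the probability of that exception by $(24\pi e/J)^{d/2}=o(M^{-2})$.

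An $L$-Lipschitz function on $SO(v)^J$, in the Frobenius metric, exceeds its mean by $t$ with probability at most $\exp\{-(v-2)t^2/(24L^2)\}$ (Meckes, 2019, Theorem 5.17). Our inner product has $L=2\sqrt{kJ}$. It therefore exceeds its mean by $k/40$ with probability at most $e^{-cvk/J}$. This is $o(M^{-2})$ because $v/J=P^{4/3-o(1)}$.

Drawing $M$ independent points and using a union bound, we can fix the $O_t$ and values $Q_1,\dots,Q_M$ with $\langle Q_i,Q_j\rangle\le k/20$ for $i\ne j$.

*Step 2: approximation of $\mathcal V(k,P)$.* Let $\Gamma$ be Gaussian $v\times P$. For $U\in\mathcal V(k,P)$, the variables $\langle Q_i^T\Gamma,U\rangle/\sqrt k$ are standard normal with correlations at most $1/20$. By (F1)–(F3), we can fix $\Gamma$ such that, for all $U$ in a $1/20$-net,
$$\max_i\frac{\langle Q_i^T\Gamma,U\rangle}{\sqrt k}\ge0.97\sqrt{2\log M}-3\sqrt{kP},\qquad\max_i\|Q_i^T\Gamma\|_F\le\sqrt{2\log M}+2\sqrt{kP}.$$
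For $K$ large, each net point has cosine at least $0.95$ with some $Q_i^T\Gamma$. After including a free scalar factor, the range comes within $\sqrt k/2$ of every $U\in\mathcal V(k,P)$ in Frobenius norm.

*Step 3: arbitrary matrices.* Write a singular value decomposition $R=O\operatorname{diag}(\sigma)U$ with $\sigma_1\ge\dots\ge\sigma_n$. Represent $O\operatorname{diag}(\sigma)$ and the first $k_0$ rows of $U$ by free matrices. For $k=k_0,2k_0,\dots,n/2$, approximate rows $k+1,\dots,2k$ of $U$ by Step 2. The total cost is $O(nP/\log P)$, and the squared error is at most
$$\sum_k\frac{k\sigma_k^2}4\le\frac12\sum_k\ \sum_{k/2<i\le k}\sigma_i^2\le\frac12\|R\|_F^2.\qquad\square$$

**Lemma 4.** *Let $|\alpha|\le P^*$. Let $Z(\theta)$ be either $\Sigma_\alpha(\theta)$ or $R\Sigma_\alpha(\theta)^{-1}R^T$ for a fixed $P\times P$ matrix $R$. Cut the axis of each non-duplicated entry at no more than $K\ge1$ points. Then the range of $Z$ meets at most $(90KP^2)^{|\alpha|}$ of the resulting cells.*

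*Proof of Lemma 4.* We may assume $q=|\alpha|\ge1$. The matrix $\Sigma_\alpha(\theta)$ is a principal submatrix of the inverse of
$$M=\begin{pmatrix}-\Omega&I-B\\(I-B)^T&0\end{pmatrix}.$$
Each parameter occupies at most two entries of $M$, so all minors of $M$ have degree at most $2q$. By Jacobi's identity, each minor of $\Sigma_\alpha(\theta)$ is, up to sign, a minor of $M$ divided by $\det M$. In either case, the entries of $Z$ are therefore ratios of polynomials of degree at most $2q$ with a common denominator.

The cell is determined by the signs of $KP^*+1$ such polynomials. For $u\ge q$, any $u$ polynomials of degree at most $d$ in $q$ variables have at most $(8edu/q)^q$ sign vectors, zeros included (Warren, 1968; Goldberg & Jerrum, 1995). The bound follows. $\square$

**Lemma 5.** *Let the sample be normal, with $N\ge P$ and $P$ large. For every fixed positive definite $\Sigma$ and $0<\gamma<1$,*
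$$\mathbb P\{N\mathcal D(\Sigma,S)\le(1-\gamma)P^*\}\le e^{-\gamma^2P^*/4},\qquad\mathbb P\{N\mathcal D(\Sigma,S)\le P^*+1\}\le2e^{-cP^4/N^2}.$$

*Proof of Lemma 5.* The measure $d\nu=(\det S)^{-(P+1)/2}dS$ is invariant under congruence. With respect to it, $S$ has density $e^{-N\mathcal D(\Sigma^0,S)/2}/\mathcal I(N)$, where
$$\mathcal I(N)=(2e/N)^{NP/2}\,\Gamma_P(N/2)$$
and $\Gamma_P$ is the multivariate gamma function. The sets $\{S:\mathcal D(\Sigma,S)\le t\}$ have the same finite $\nu$-measure for all $\Sigma$. The one with $\Sigma=\Sigma^0$ is an upper level set of the density, so it has the largest probability. (This is the unbiasedness property of Sugiura & Nagao, 1968.) We may thus take $\Sigma=\Sigma^0$.

The digamma bound $\psi(x)\le\log x-1/(2x)$ gives
$$2\frac d{dN}\log\mathcal I(N)=\sum_{j=0}^{P-1}\Big\{\psi\Big(\frac{N-j}2\Big)-\log\frac N2\Big\}\le-\frac{P^*}N-\frac{b_P}{N^2},$$
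where $b_P=\frac12\sum_{j<P}j^2\sim P^3/6$. Also $\mathbb Ee^{-uN\mathcal D/2}=\mathcal I(N(1+u))/\mathcal I(N)$ for $u>0$. Integrating and applying Markov's inequality yields
$$2\log\mathbb P(N\mathcal D\le t)\le ut-P^*\log(1+u)-\frac{b_P}N\frac u{1+u}.$$
Use $\log(1+u)\ge u-u^2/2$. The choice $u=\gamma$ gives the first bound. The choice $u=b_P/(2NP^*)\le1$ bounds the second probability by $\exp\{1/2-b_P^2/(16N^2P^*)\}$. $\square$

### Proof of Theorem 1

Put $\varepsilon=P^{-b}$. For Parts (1) and (2), it suffices to find a network $F$ whose range comes within $\varepsilon/(3\sqrt\kappa)$ of every lower triangular $P\times P$ matrix $L$ with $\|L\|\le1$.

To see this, take $\Sigma\in\mathcal S_P(\kappa)$ and truncate its eigenvalues at $t^2=\lambda_{f+1}(\Sigma)$. A Cholesky factorization gives $\Sigma=t^2LL^T+\Lambda\Lambda^T$, where $\Lambda$ is $P\times f$, $\|L\|\le1$, and $\|L^{-1}\|\le\sqrt\kappa$. An approximating value $F$ satisfies $\|L^{-1}F-I\|\le\varepsilon/3$, so $t^2FF^T+\Lambda\Lambda^T$ satisfies (1). This is the covariance implied by the network $[tF,\Lambda]$. Freeing $t$ and $\Lambda$ adds $1+Pf=o(P^2)$ parameters.

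(1) Choose $b'>b$ and $\beta$ with
$$\frac{2b'}{2b'+1}<\beta<\frac{2b}{2b+1}+\delta.$$
Apply Lemma 2 with $b'$ and $m=\lfloor P/\log P\rfloor$. Cover the lower triangle by a grid of $n\times r$ tiles, padding with zeros at the edges. Because $m=o(P)$, this takes $(1+o(1))P^*/(nr)=P^{o(1)}$ tiles. Each tile of $L$ has norm at most one. Using one network per tile gives total cost at most $(\beta+o(1))P^*$ and total error at most $P^{-b'+o(1)}$, as required.

(2) Split the rows into blocks of size $n$ and apply Lemma 3 to each block. At cost $O(P^2/\log P)$, this halves the squared Frobenius norm of any $P\times P$ residual. Add $\lceil4b\log_2P\rceil$ such networks, each fitted to the residual left by its predecessors. The cost is at most $CbP^2$, and the final residual $E$ has $\|E\|_F^2\le P^{1-4b}$.

A product of two free matrices with inner dimension $\lceil P^{1-b}\rceil$ costs $o(P^2)$ and removes that many leading singular values of $E$. The remaining error has operator norm at most $P^{-3b/2}$, which suffices for large $P$.

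(3) We may assume $|\upsilon|\le P^*$. Put $d=P(P-1)/2$. Consider the matrices $\Sigma=I+E$, where $E$ is symmetric with zero diagonal and its upper entries range over the cube $[-c/\sqrt P,c/\sqrt P]^d$. For a small absolute $c$, at least half of the cube has $\|E\|\le1/3$ (Vershynin, 2018, Section 4.4). Those matrices belong to $\mathcal S_P(2)$, so each is within $2\varepsilon\sqrt P$ of an implied covariance in Frobenius norm.

Clip the upper entries of that implied covariance to the cube, which does not increase the distance. Cut the cube into cells of side at most $\varepsilon/\sqrt P$. By Lemma 4, half of the cube is covered by $(CP^2/\varepsilon)^{|\upsilon|}$ Euclidean balls of radius $3\varepsilon\sqrt P$. Each ball has at most $(C\varepsilon)^d$ times the volume of the cube. Therefore
$$|\upsilon|\log(CP^2/\varepsilon)\ge d\log\{1/(C\varepsilon)\}-\log2,$$
and Part (3) follows. $\square$

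### Proof of Theorem 2

Put $W=(\Sigma^0)^{-1/2}S(\Sigma^0)^{-1/2}$. By (F1) and $N\ge2P$, with probability tending to one the eigenvalues of $W$ lie in $[1/12,3]$ and within $C\sqrt{P/N}$ of one. We work on this event, on which $S\in\mathcal S_P(36\kappa)$.

(1) Apply (1) to $S$. The inequality $y^{-1}-1+\log y\le(y-1)^2/y$ gives $T(\upsilon)\le2NP^{1-2b}\le2P^{a+1-2b}$. This is $o(P^2)$, whereas $df(\upsilon)\ge(1-\tau-o(1))P^*$.

(2) and (3) We first replace the rivals by a finite list of matrices. Suppose that $T(\alpha)\le t\le P^*$ for some $\alpha\in\mathcal A$. Then some matrix $K=(\Sigma^0)^{1/2}\Sigma_\alpha(\theta)^{-1}(\Sigma^0)^{1/2}$ has $N\mathcal D(K^{-1},W)\le t+1/2$. Since $y-1-\log y\ge y/2-1$, it follows that $\|K\|\le CP$.

Cut the range $[-CP,CP]$ of each entry at spacing $g=1/(12NP^2)$. From each bounded cell met by the model, choose in advance one of its matrices $K_c$, and put $\tilde K=K_c+PgI$. For the cell containing $K$, we have $K\preceq\tilde K\preceq K+2PgI$. Hence
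$$N\mathcal D(\tilde K^{-1},W)\le N\mathcal D(K^{-1},W)+2NPg\operatorname{tr}W\le t+1.$$
By Lemma 4 and Condition B, the nonrandom list of matrices $\tilde K$, over all rivals, has at most $e^{CH(\mathcal A)}$ members.

Lemma 5, Condition C, and a union bound now show that, for each fixed $\gamma\in(0,1)$, all rivals have $T(\alpha)>(1-\gamma)P^*-1$ with probability tending to one. Meanwhile, $N\cdot\mathrm{AIC}(\upsilon)\le(2\tau+o(1))P^*$. Taking $\gamma<1-2\tau$ proves Part (2).

Under the assumption of Part (3), the second bound in Lemma 5 shows in the same way that all rivals have $T(\alpha)>P^*\ge df(\alpha)$. Their RMSEA values are then positive.

(4) A correct rival has $T(\alpha)\le N\mathcal D(I,W)=O(P^2)$ and $|\alpha|\log N=o(P^2)$. By Theorem 1(3), $|\upsilon|\log N\ge cP^2\log P$. The rival therefore has the smaller BIC.

The existence statements follow from Theorem 1 by taking $b$ close to $(a-1)/2$, where $2b/(2b+1)$ equals $1-1/a$. $\square$

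### Proof of Theorem 3

Split the observed variables into groups of sizes $k$ and $m=P-k$, with data matrices $\mathbf Y_1$ and $\mathbf Y_2$. Obtain $\alpha_1$ from $\alpha_0$ by letting the first group affect the second through the transpose of a $k\times m$ network $F$. In each construction below, the range of $F$ is closed under scalar multiplication. In particular it contains zero, so $\alpha_0$ is nested in $\alpha_1$.

With unit disturbance variances and $F=tX$, the value of $N\mathcal D$ is smaller than $N\mathcal D(I,S)$ by
$$2t\langle\mathbf Y_2,\mathbf Y_1X\rangle-t^2\|\mathbf Y_1X\|_F^2.$$
Also, $N\mathcal D(I,S)-T(\alpha_0)=N\sum_j(S_{jj}-1-\log S_{jj})$ is nonnegative and has mean at most $2P$. Optimizing over $t$ gives
$$T(\alpha_0)-T(\alpha_1)\ge\sup_X\frac{\langle\mathbf Y_2,\mathbf Y_1X\rangle^2}{\|\mathbf Y_1X\|_F^2}-O_{\mathbb P}(P),\tag{4}$$
where $X$ runs over the nonzero values of $F$.

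Let $\omega=\sigma_{\min}(\mathbf Y_1)/\sigma_{\max}(\mathbf Y_1)$. By (F1), $\omega\to1$ in probability if $k=o(P)$, and $\omega\ge1/4$ with probability tending to one if $k\le P/10$. Suppose that the range contains $M\to\infty$ matrices of Frobenius norm at most $R$ and mutual distance at least $\sqrt2v$, with $v/R$ bounded below. Applying (F1) and (F2) conditionally on $\mathbf Y_1$, the supremum in (4) is at least
$$(1-o_{\mathbb P}(1))\,(\omega v/R)^2\,2\log M.\tag{5}$$
All these estimates are uniform in $N\ge P$.

(1) Fix a small $\eta>0$. Take $k=\lfloor P/\log^3P\rfloor$ and $q=\lfloor kP/\log^2P\rfloor$. Use the network (2) with $n=k$ and a Gaussian matrix $\Gamma$ with $m$ columns. Then $\Delta=q+k^2=(1+o(1))q$.

Put $X(x)=Q(x)^T\Gamma/\sqrt m$. Call a pair $x,x'$ *bad* if $\|X(x)-X(x')\|_F<(1-\eta)\sqrt{2k}$. For independent uniform $x,x'$, a bad pair requires one of three events.

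* The pair has $s\le P^{-1/2+\eta}$. By (3), this has probability at most $2^qP^{-(1/2-\eta)(1-\eta)q}$.
* The pair has $s>P^{-1/2+\eta}$ and $\langle Q(x),Q(x')\rangle>\eta k$. Then $\sum_j\cos^2\phi_j>\eta^2k$, so $\prod_j(\sin\phi_j)^{-\rho}\ge e^{\rho\eta^2k/2}$. Lemma 1 with $\rho=hs^2/2$ bounds the conditional probability by $\exp(2k^2-\eta^2khs^2/4)$, which is $o(P^{-q})$.
* The inner product is at most $\eta k$, but the pair is bad. The function $\Gamma\mapsto\|\{Q(x)-Q(x')\}^T\Gamma\|_F$ is 2-Lipschitz with mean square at least $2(1-\eta)km$. By (F1), the probability is at most $2e^{-ckm}=o(P^{-q})$.

A pair is thus bad with probability at most $P^{-(1/2-2\eta)q}$. Draw $2M$ points, where $M=\lfloor P^{(1/2-3\eta)q}\rfloor$. The expected number of bad pairs is $o(M)$, and so is the expected number of points with $\|X(x)\|_F>(1+\eta)\sqrt k$. Delete those points and one member of each bad pair. For some realization of $(A,A',\Gamma)$ and the points, at least $M$ points remain. Fix that realization. By (4) and (5),
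$$T(\alpha_0)-T(\alpha_1)\ge(1-o_{\mathbb P}(1))\Big(\frac{1-\eta}{1+\eta}\Big)^2(1-6\eta)\,\Delta\log P.$$
Taking $\eta$ small enough proves Part (1).

(2) Use Lemma 3 with $k=n$, padding targets with zeros and discarding the extra columns. For $E=\mathbf Y_1^T\mathbf Y_2$, it gives a nonzero value $X$ with $\langle E,X\rangle^2\ge\frac12\|E\|_F^2\|X\|_F^2$. The supremum in (4) is therefore at least $\omega^2/2$ times a $\chi^2_{km}$ variable. This is $(1/2-o_{\mathbb P}(1))km$, while $\Delta\le CkP/\log P$.

(3) Let $k=2^J$ with $P/20<k\le P/10$. Connect the first group to $k$ variables of the second through $J$ layers. In layer $t$, each pair of nodes whose binary labels differ only in digit $t$ is transformed by a free $2\times2$ matrix, which we call a gate. There are $d=kJ/2$ gates, $\Delta=4d$, and no path coefficient is fixed at a nonzero value.

Let $X(x)$ be the orthogonal value obtained when gate $e$ is a rotation through $x_e\in[0,1]$. Each input is joined to each output by exactly one path. Thus $\langle X(x),X(x')\rangle$ is a sum over paths of products of the factors $\cos x_e\cos x_e'$ and $\sin x_e\sin x_e'$. At each gate these two factors are nonnegative and sum to $\cos(x_e-x_e')$. Normalizing them defines a Markov chain with doubly stochastic transitions. Started uniformly, the chain visits each gate with probability $2/k$, and
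$$\langle X(x),X(x')\rangle=k\,\mathbb E\prod_{e\text{ visited}}\cos(x_e-x_e').$$

Call a gate *close* if $|x_e-x_e'|\le J^{-1/4}$. If at most $d/4$ gates are close, the chain visits at least $J/2$ other gates with probability at least $1/2$. The inner product is then at most $k(1/2+e^{-\sqrt J/4})\le3k/4$.

For independent uniform $x,x'$, more than $d/4$ gates are close with probability at most $2^d(2J^{-1/4})^{d/4}$, which is at most $J^{-d/20}$ for large $J$. A union bound gives $M=\lfloor J^{d/40}\rfloor$ values with mutual squared distances at least $k/2$. Apply (4) and (5) with $R=\sqrt k$ and $v=\sqrt k/2$. Since $\log J\sim\log\log P$, Part (3) follows. $\square$
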